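\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathcal K}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\yc}{\mathcal Y}
\newcommand{\id}{\mathbf{id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\done}{\hfill\rule{1ex}{1.4ex}}

\title{\LARGE \bf A Classification of Asymptotic Gains in the Small-Gain
Theorem for Large-Scale Time Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cyclic small-gain theorem for globally stable subsystems assumes a
bound on the upper limit of each state. This paper determines which
monotone, homogeneous and nonexpansive measures of asymptotic size can
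replace the upper limit. If each subsystem has convex velocity sets or no
delay in its own state, they are exactly those that detect the peaks of
uniformly recurrent signals. The weakest resulting hypothesis asks only
that each state be small on arbitrarily long time intervals, and it makes
such an interconnection input-to-state stable. For unrestricted locally
Lipschitz delay systems with measurable inputs, the upper limit is the only
shift-invariant choice.
\end{abstract}

\section{Introduction}

Small-gain theorems derive the stability of an interconnection from
estimates on its parts. The theorem for input-to-state stability (ISS) was
proved in \cite{JTP}, restated with asymptotic gains in \cite{CPT}, and
extended to networks in \cite{DRW} and \cite{JW}. Tiwari, Wang and Jiang
\cite{TWJ} treated networks with delays. They assume that every subsystem
has the global stability (GS) and asymptotic gain (AG) properties, and show
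that a cyclic small-gain condition passes both properties to the
interconnection. Later work includes \cite{PDTP} and \cite{TWJ12} for delay
systems, and \cite{Mir}, which proves AG and ISS small-gain theorems for
general infinite-dimensional systems. A recent survey is \cite{JL}.

In each of these theorems the gains bound at least the \emph{upper limit}
of the state, or of an output or Lyapunov function. For qualitative
purposes much less is needed. Sontag and Wang \cite{SW} showed that a
\emph{lower} limit, together with stability, characterizes ISS of
delay-free systems, and time averages are used in \cite{AN}. These
equivalences may change the gains, so they do not tell us which gains to
insert in a small-gain condition. For linear systems the optimal asymptotic
and input-to-output gains agree \cite{Kar}, but nonlinear systems can have
very different gains of different types.

We therefore ask what can replace the upper limit in the theorem of
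\cite{TWJ}. We have not found this question in the literature. We answer it
for all functionals that satisfy one comparison inequality, stated in
(\ref{e-size}).

The answer depends on a feature of the model in \cite{TWJ}, which admits
both delays and merely measurable inputs. Call a subsystem regular if its
velocity sets are convex or its own state enters without delay. For regular
subsystems, it is enough that the gain bound hold, up to any given error,
on arbitrarily long intervals. These intervals may be arbitrarily rare, and
no overlap between those of different subsystems is assumed. The conclusion
then improves from GS and AG to ISS (Theorem~\ref{t-1}). We characterize
all functionals that work for regular subsystems, and show that none gives
a weaker hypothesis than this one (Theorem~\ref{t-2}). The same
characterization holds for the classical case of two ordinary differential
equations. Without regularity, no shift-invariant functional other than the
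upper limit works (Theorem~\ref{t-3}).

The positive results use Birkhoff's minimal sets and the infinite-time
relaxation theorem of \cite{ISW}. The negative results use Smale's
horseshoe \cite{Smale} and a variable that accumulates errors. The latter
device is suggested by the counterexample in \cite{ISW}. Its delayed
version rests on the classical oscillation of $\dot z(t)=-az(t-1)$ for
large $a$ \cite{GL}.

{\it Notations.} The Euclidean norm is $|\cdot|$, except that
$|x|=\max_i|x_i|$ for the state of an interconnection. We write
$\norm{\cdot}_I$ for the essential supremum over $I$, and omit $I$ when it
is the whole domain. Also $s^+=\max\{s,0\}$, and $B_r$ is the closed ball
of radius $r$ about $0$ in $\R^m$. The classes $\kk$, $\kk_\infty$ and
$\kl$ have their usual meaning. Gains belong to $\kk\cup\{0\}$, and
$\gamma<\id$ means that $\gamma(s)<s$ for all $s>0$.

\section{Preliminaries}

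Fix $\theta\ge0$, and write $x_t(s)=x(t+s)$ for $s\in[-\theta,0]$. We study
$k\ge2$ subsystems
\begin{equation}\label{e-sub}
\dot x_i(t)=f_i\big((x_i)_t,\,v_t,\,u(t)\big),\qquad v=(v_j)_{j\ne i},
\end{equation}
with $x_i(t),v_i(t)\in\R^{n_i}$ and $u(t)\in\R^m$. Each $f_i$ is locally
Lipschitz and bounded on bounded sets. The initial history $\xi_i$ and the
input $v$ are continuous, on $[-\theta,0]$ and $[-\theta,\infty)$
respectively. The input $u$ is measurable and essentially bounded. The
\emph{interconnection} is obtained by setting $v_j=x_j$.

The subsystem has the \emph{GS property} if, for some $\sigma_i\in\kk$, all
its trajectories satisfy
\begin{equation}\label{e-gs}
|x_i(t)|\le\max_{j\ne i}\{\sigma_i(\norm{\xi_i}),
\gamma_{ij}(\norm{v_j}),\gamma_i^u(\norm u)\}
\end{equation}
for $t\ge0$. The \emph{cyclic small-gain condition} is that
\begin{equation}\label{e-sg}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_li_1}<\id
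\end{equation}
whenever $l\ge2$ and $i_1,\dots,i_l$ are distinct. The interconnection has
the \emph{AG property} if
$\varlimsup_{t\to\infty}|x(t)|\le\gamma(\norm u)$ along all trajectories,
for some $\gamma\in\kk$. It is \emph{ISS} if
$|x(t)|\le\beta(\norm\xi,t)+\gamma(\norm u)$ for some $\beta\in\kl$ and
$\gamma\in\kk$.

\begin{definition}
The subsystem (\ref{e-sub}) is \emph{regular} if one of the following
holds:
\begin{itemize}
\item the set $f_i(\xi,w,B_r)$ is convex for all $\xi$, $w$ and $r$;
\item $f_i(\xi,w,\mu)$ depends on $\xi$ only through $\xi(0)$.
\end{itemize}
\end{definition}

Thus subsystems that are affine in $u$, or free of $u$, are regular
whatever their delays. So are all subsystems whose delays occur only in the
couplings.

Let $\yc$ be the set of bounded, globally Lipschitz functions
$y:[0,\infty)\to[0,\infty)$. Under (\ref{e-gs}), bounded inputs give
$|x_i(\cdot)|\in\yc$.

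\begin{definition}
An \emph{asymptotic size} is a map $\Lambda:\yc\to[0,\infty)$ such that
\begin{equation}\label{e-size}
\Lambda(y)\le c\,\Lambda(\tilde y)
+\varlimsup_{t\to\infty}\big(y(t)-c\tilde y(t)\big)^+
\end{equation}
for all $y,\tilde y\in\yc$ and $c\ge0$.
\end{definition}

In other words, $\Lambda$ is monotone, is positively homogeneous, ignores
transients, and increases by at most $\ve$ when $\ve$ is added to the
signal. The case $c=0$ shows that the upper limit is the largest asymptotic
size. Other examples are:
\begin{itemize}
\item $\varlimsup_n y(t_n)$, for a fixed sequence $t_n\uparrow\infty$;
\item $P_p(y)=\varlimsup_{T\to\infty}(\frac1T\int_0^Ty^p)^{1/p}$, for
$1\le p<\infty$;
\item $Q_\alpha(y)$, for $0\le\alpha<1$, defined as the infimum of all
$b\ge0$ such that $\{t:y(t)>b\}$ has upper density at most $\alpha$;
\item $W_L(y)=\varliminf_{t\to\infty}\max_{[t,t+L]}y$, for $L\ge0$, so that
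$W_0$ is the lower limit;
\item the \emph{window limit} $W(y)=\sup_{L\ge0}W_L(y)$.
\end{itemize}
The inequality $W(y)\le b$ says that, for each $\ve>0$, there are
arbitrarily long intervals on which $y\le b+\ve$.

\begin{definition}
A GS subsystem has the \emph{$\Lambda$-gain property} if
\begin{equation}\label{e-lg}
\Lambda(|x_i|)\le\max_{j\ne i}\{\gamma_{ij}(\norm{v_j}),
\gamma_i^u(\norm u)\}
\end{equation}
for all $\xi_i$, all $u$, and all bounded uniformly continuous $v$.
\end{definition}

For $\Lambda=\varlimsup$ this is the AG estimate of \cite{TWJ}. Our
counterexamples satisfy (\ref{e-lg}) for every bounded continuous $v$, so
the restriction on $v$ does not affect the classification.

Finally, we recall some facts on recurrence. Equip the continuous functions
on a half-line with locally uniform convergence and with the shifts
$S_\tau w=w(\cdot+\tau)$, $\tau\ge0$. A set is \emph{invariant} if every
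shift maps it into itself. A nonempty compact invariant set is
\emph{minimal} if it has no proper subset of that kind. Every nonempty
compact invariant set contains a minimal set, and a continuous map that
commutes with the shifts sends minimal sets to minimal sets.

If $U$ is a nonempty relatively open subset of a minimal set $M$, then the
sets $S_\tau^{-1}U$ cover $M$, and hence finitely many of them do. So every
orbit in $M$ visits $U$ with bounded gaps. It follows that all members of
$M$ have the same supremum norm, denoted $\norm M$, and that each exceeds
in norm any level $b<\norm M$ with bounded gaps. In particular,
\begin{equation}\label{e-W}
W(y)=\norm M\quad\text{if $y\in M\subset\yc$ and $M$ is minimal.}
\end{equation}

\section{Small-Gain Theorems for Time-Delay Systems}\label{s-3}

\begin{theorem}\label{t-1}
Suppose that every subsystem (\ref{e-sub}) is regular and has the GS and
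$W$-gain properties, with gains satisfying (\ref{e-sg}). Then the
interconnection is forward complete and ISS.
\end{theorem}

Call $\Lambda$ \emph{admissible} for a class of interconnections if, within
that class, (\ref{e-gs}), (\ref{e-sg}) and (\ref{e-lg}) imply the AG
property of the interconnection. Forward completeness and GS of the
interconnection follow from (\ref{e-gs}) and (\ref{e-sg}) alone. In these
terms, the theorem of \cite{TWJ} says that the upper limit is admissible
for all interconnections.

\begin{theorem}\label{t-2}
For an asymptotic size $\Lambda$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda$ is admissible for interconnections of regular
subsystems.
\item[(b)] $\Lambda$ is admissible for interconnections of two locally
Lipschitz subsystems with no delay and no input $u$.
\item[(c)] Every minimal set $M\subset\yc$ satisfies
\begin{equation}\label{e-R}
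\sup_{y\in M}\Lambda(y)=\norm M.
\end{equation}
\item[(d)] Every regular GS subsystem with the $\Lambda$-gain property has
the $W$-gain property with the same gains.
\end{itemize}
\end{theorem}

By (d), the hypothesis of Theorem~\ref{t-1} is the weakest one of the form
(\ref{e-lg}) that works for regular subsystems. Also, every $\Lambda$ that
satisfies (a) yields ISS.

\begin{theorem}\label{t-3}
An asymptotic size $\Lambda$ is admissible for all interconnections of
subsystems (\ref{e-sub}) if and only if
\begin{equation}\label{e-R2}
\sup_{\tau\ge0}\Lambda(S_\tau y)=\varlimsup_{t\to\infty}y(t)
\quad\text{for all }y\in\yc.
\end{equation}
If (\ref{e-R2}) fails, there is a counterexample with two subsystems and
one discrete delay. In particular, the upper limit is the only
shift-invariant asymptotic size that is admissible for all
interconnections.
\end{theorem}

\begin{corollary}\label{c-table}
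The examples of Section~II are admissible as follows.
\begin{center}\rm\small
\begin{tabular}{l|c|c}
$\Lambda$ & regular & all\\ \hline
$\varlimsup y(t_n)$, $\sup_n(t_{n+1}-t_n)<\infty$ & yes & yes\\
$\varlimsup y(t_n)$, $\sup_n(t_{n+1}-t_n)=\infty$ & yes & no\\
$W$, $Q_0$ & yes & no\\
$W_L$, $P_p$, $Q_\alpha$ with $\alpha>0$ & no & no
\end{tabular}
\end{center}
\end{corollary}

For regular subsystems, then, the AG estimate may be tested along any one
sequence of sampling times, however sparse. On the other hand, no fixed
window length is enough. The entry for $P_p$ does not conflict with $L^p$
small-gain theorems, since (\ref{e-lg}) measures the inputs in the supremum
norm.

\subsection{An Example}

The following interconnection satisfies the hypotheses of
Theorem~\ref{t-1}, although its asymptotic gains violate (\ref{e-sg}) by an
arbitrarily large factor. Fix $A>2$ and $\Delta\ge0$. Take two copies of
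the planar system with state $x=(\rho\cos\phi,A\rho\sin\phi)$ and equations
\begin{align*}
\dot\rho&=-\big[(\rho^2-1)^2+(2-|v(t-\Delta)|)^+\big]\rho,\\
\dot\phi&=\rho^2-\rho\cos\phi.
\end{align*}
In the coordinates $x$ the right-hand side is locally Lipschitz. Since
$\rho$ is nonincreasing, $|x(t)|\le A|x(0)|$, and $\rho$ tends to $0$ or
$1$.

Suppose that $\rho\to1$. Then $\norm v\ge2$. Moreover, some sequence of
shifts $S_{\tau_n}\phi$ with $\tau_n\to\infty$ converges modulo $2\pi$ to a
solution of $\dot\phi=1-\cos\phi$. Every such solution tends to $0$ modulo
$2\pi$. Hence $x$ stays near $(1,0)$ on arbitrarily long intervals, and
$W(|x|)=1$. So in both cases
\[
W(|x|)\le\norm v/2.
\]
By Theorem~\ref{t-1}, the interconnection is uniformly globally
asymptotically stable for every $\Delta$.

Now let $v$ be constant with $|v|\ge2$, and let $\rho(0)>1$. Then
$\rho-1\sim1/(4t)$ and $\dot\phi\ge\rho-1$, so $\phi\to\infty$. Thus
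$X=(0,A)$ is an $\omega$-limit point of $x$. Consequently, any AG or ISS
gains satisfy $\gamma_{12}\circ\gamma_{21}(2)\ge A$.

Measuring the states by continuous positive definite functions $V_1,V_2$
does not help. The input $v\equiv X$ forces
$\gamma_{ij}(V_j(X))\ge V_i(X)$, so (\ref{e-sg}) fails at $V_1(X)$.

A variant shows directly why the lower limit is not admissible. Replace
$(2-|v(t-\Delta)|)^+$ by $|v-x|^2$, and let $\dot\phi=1$. This system is
polynomial. If $x\not\to0$, then $\rho\to1$ and $\int|v-x|^2<\infty$, whence
$\norm v\ge A$. So $W_0(|x|)\le\norm v/A$ always. Nevertheless, the
interconnection has a periodic solution with $x_1=x_2$ and $\rho=1$.

\section{Recurrent Motions}

The proof in \cite{TWJ} reduces to inequalities along a single trajectory.
Such inequalities cannot give Theorem~\ref{t-1}, since two signals may both
have window limit zero while their maximum stays equal to one. We pass
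instead to minimal sets of limiting trajectories.

\subsection{Gain Estimates on Minimal Sets}

An \emph{$r$-motion} of (\ref{e-sub}) is a bounded, uniformly continuous
pair $(x_i,v)$ on $[-\theta,\infty)$ such that $x_i$ is Lipschitz on
$[0,\infty)$ and
\[
\dot x_i(t)\in\operatorname{co}f_i\big((x_i)_t,v_t,B_r\big)
\quad\text{for a.e. }t\ge0.
\]
Shifts of $r$-motions are $r$-motions. So are uniformly continuous limits
of uniformly bounded sequences of $r$-motions (Lemma~\ref{l-closed}).

\begin{proposition}\label{p-min}
Let $\Lambda$ satisfy condition (c) of Theorem~\ref{t-2}. Suppose that the
$x_i$-subsystem is regular, is GS, and has the $\Lambda$-gain property. If
$N$ is a minimal set of $r$-motions, then every $(x_i,v)\in N$ satisfies
\[
\norm{x_i}\le\max_{j\ne i}\{\gamma_{ij}(\norm{v_j}),\gamma_i^u(r)\}.
\]
\end{proposition}

We also need the following known facts \cite{JW}, \cite{TWJ}, whose short
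proof we include. Put $\gamma^u=\max_i\gamma_i^u$.

\begin{lemma}\label{l-sg}
Assume (\ref{e-sg}). There is $\chi\in\kk_\infty$, $\chi\ge\id$, such that
any nonnegative numbers with $b_i\le\max_{j\ne i}\{\gamma_{ij}(b_j),c\}$
for all $i$ satisfy $\max_ib_i\le\chi(c)$. If (\ref{e-gs}) also holds for
all $i$, then the interconnection is forward complete and
\begin{equation}\label{e-GS}
\norm x_{[-\theta,\infty)}\le\max\{\sigma(\norm\xi),\kappa(\norm u)\},
\end{equation}
where $\sigma=\chi\circ\max_i\{\id,\sigma_i\}$ and
$\kappa=\chi\circ\gamma^u$.
\end{lemma}

{\it Proof.} Let $\chi$ be the maximum of $\id$ and all compositions
$\gamma_{i_1i_2}\circ\cdots\circ\gamma_{i_{l-1}i_l}$ with distinct indices.
Start from any $i_1$. As long as $b_{i_l}>c$, choose $i_{l+1}\ne i_l$ with
$b_{i_l}\le\gamma_{i_li_{l+1}}(b_{i_{l+1}})$. A first repeated index would
contradict (\ref{e-sg}). So the process stops with $b_{i_l}\le c$, and
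$b_{i_1}\le\chi(c)$.

For a trajectory defined on $[-\theta,T]$, apply (\ref{e-gs}) with
$v_j(t)=x_j(\min\{t,T\})$. Then use the first part with
$b_i=\norm{x_i}_{[-\theta,T]}$ and
$c=\max_i\{\norm\xi,\sigma_i(\norm\xi),\gamma^u(\norm u)\}$. This gives the
bound (\ref{e-GS}) up to time $T$. Since the $f_i$ are bounded on bounded
sets, the trajectory extends to all $t\ge0$.\done

\subsection{Proof of Proposition \ref{p-min}}

We use the following case of the main theorem of \cite{ISW}. Let
$F(t,\zeta)\subset\R^n$, for $t\ge0$ and $\zeta\in\R^n$, be nonempty and
compact. In the Hausdorff metric, let $F$ be continuous, and Lipschitz in
$\zeta$ on each compact set of $(t,\zeta)$. Then every solution of
$\dot\zeta\in\operatorname{co}F(t,\zeta)$ on $[0,\infty)$ is a uniform
limit on $[0,\infty)$ of solutions of $\dot\zeta\in F(t,\zeta)$. The
initial values are allowed to vary.

Let $(x_i,v)\in N$ and $\ve>0$. We claim that (\ref{e-sub}) has a
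trajectory $\tilde x_i$, with the same $v$ and with $\norm u\le r$, such
that $|\tilde x_i-x_i|\le\ve$ on $[0,\infty)$. If the velocity sets are
convex, Filippov's measurable selection lemma shows that $x_i$ itself is
such a trajectory. Otherwise $f_i(\xi,w,\mu)=g(\xi(0),w,\mu)$, and we apply
the theorem above to $F(t,\zeta)=g(\zeta,v_t,B_r)$, followed by Filippov's
lemma. The hypotheses on $F$ hold because $t\mapsto v_t$ is continuous and
$g$ is Lipschitz on compact sets.

By the claim, (\ref{e-size}) and (\ref{e-lg}),
\[
\Lambda(|x_i|)\le\Lambda(|\tilde x_i|)+\ve
\le\max_{j\ne i}\{\gamma_{ij}(\norm{v_j}),\gamma_i^u(r)\}+\ve.
\]
By minimality, the numbers $\norm{v_j}$ and $\norm{x_i}$ are the same for
all members of $N$, and $\norm{x_i}=\norm{x_i}_{[0,\infty)}$. The
restrictions of the functions $|x_i|$ to $[0,\infty)$ form a minimal set
$M\subset\yc$. Take the supremum over $N$, apply (\ref{e-R}), and let
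$\ve\to0$.\done

\subsection{Proof of Theorem \ref{t-1}}

Lemma~\ref{l-sg} gives forward completeness and (\ref{e-GS}). We claim that
for all $R,r>0$ there is $T(R,r)$ such that every trajectory with
$\norm\xi\le R$ and $\norm u\le r$ satisfies
\begin{equation}\label{e-hit}
\norm{x_t}<\kappa(r)+r\quad\text{for some }t\in[0,T(R,r)].
\end{equation}

Suppose not. Then there are such trajectories $x^n$ with
$\norm{x^n_t}\ge\kappa(r)+r$ for $0\le t\le n$. By (\ref{e-GS}), the
functions $S_\theta x^n$ have a common bound and a common Lipschitz
constant on $[-\theta,\infty)$. A subsequence converges, and the shifts of
its limit have compact closure. Let $N$ be a minimal subset of this
closure. Each $x\in N$ satisfies $\norm{x_t}\ge\kappa(r)+r$ for all
$t\ge0$. Moreover, for every $i$, the pair $(x_i,(x_j)_{j\ne i})$ is an
$r$-motion of the $i$th subsystem.

By (\ref{e-W}), Proposition~\ref{p-min} applies with $\Lambda=W$. It gives
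\[
\norm{x_i}\le\max_{j\ne i}\{\gamma_{ij}(\norm{x_j}),\gamma^u(r)\},
\qquad 1\le i\le k.
\]
Lemma~\ref{l-sg} now yields $\norm x\le\kappa(r)$. This contradiction
proves (\ref{e-hit}).

Put $\alpha(r)=\sigma(\kappa(r)+r)$. Applying (\ref{e-GS}) from the time
found in (\ref{e-hit}), we get $|x(t)|\le\alpha(r)$ for $t\ge T(R,r)$.
Given $R,\ve>0$, choose $J$ with $\alpha(2^{-J}R)\le\ve$, and let
$T=\max_{0\le j\le J}T(R,2^{-j}R)$. Then
\[
|x(t)|\le\max\{\ve,\alpha(2\norm u)\}
\quad\text{if }\norm\xi\le R,\ t\ge T.
\]
For $\norm u\le R$ this follows by using the smallest of the levels
$2^{-j}R$, $0\le j\le J$, that is at least $\norm u$. For $\norm u>R$ it
follows from (\ref{e-GS}).

Let $\omega(R,t)$ be the supremum of $(|x(s)|-\alpha(2\norm u))^+$ over
$s\ge t$, $\norm\xi\le R$ and all $u$. This function is nondecreasing in
$R$, is at most $\sigma(R)$, and decreases to $0$ as $t\to\infty$. It is
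therefore bounded by a $\kl$-function, which proves ISS.\done

\section{Necessity of the Conditions}

\subsection{A Construction of Counterexamples}

Both necessity proofs use a subsystem that tends to zero unless it follows
a prescribed family of signals and its input reproduces its state.

Let $G:\R^d\times\R^m\to\R^d$ and $E:\R^d\times\R^m\to[0,\infty)$ be
locally Lipschitz. Suppose that, for some $R>0$,
\begin{equation}\label{e-cut}
G(q,\mu)=0\ \text{ and }\ E(q,\mu)\ge1\quad\text{if }|q|\ge R.
\end{equation}
Fix $\theta\in\{0,1\}$ and $K\ge2$. Call a solution of $\dot q=G(q,u)$ on
$[0,\infty)$, with bounded $u$, \emph{exact} if $E(q,u)=0$ almost
everywhere. For $\theta=1$, call it \emph{accepted} if it is exact. For
$\theta=0$, call it accepted if
\begin{equation}\label{e-acc}
\int_0^\infty e^{Kt}\min\{1,E(q(t),u(t))\}\,dt<\infty.
\end{equation}
By (\ref{e-cut}), accepted solutions remain in $\{|q|<R\}$.

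\begin{lemma}\label{l-con}
Suppose that an exact solution exists, and that there are $0\le a<b$ such
that every accepted solution satisfies
\[
\Lambda(|q_1|)\le a,\qquad\varlimsup_{t\to\infty}|q_1(t)|\ge b.
\]
Then for each $c\in(a/b,1)$ there are two identical subsystems satisfying
(\ref{e-gs}) and (\ref{e-lg}), with $\gamma_{12}=\gamma_{21}=c\,\id$ and
$\gamma_i^u=0$, whose interconnection lacks the AG property. Their only
delay is $\theta$, and they are free of $u$ if $G$ and $E$ are.
\end{lemma}

{\it Proof.} Choose $\eta>0$ with $a+\eta(R+1)\le cb$. For $w\in\R^d$ and
$\rho,z\in\R$, put
\begin{gather*}
x=(w_1,\eta w_2,\dots,\eta w_d,\eta\rho,\eta z),\\
q=w/\max\{1,\rho\},\qquad\lambda=(\min\{\rho,2\rho-1\})^+,\\
\nu=|z|+(1-\rho)^+,\qquad h=E(q,u)+|v-x|.
\end{gather*}
Since $x$ is an invertible linear function of $(w,\rho,z)$, the equations
\begin{align*}
\dot\rho&=-\nu\rho,\\
\dot w&=\lambda G(q,u)-\nu w,\\
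\dot z&=-z+\lambda\min\{1,\ K|z(t)|+K|z(t-\theta)|+h\}
\end{align*}
define a subsystem of the form (\ref{e-sub}) with state $x$.

{\it Step 1: the GS property.} The function $|\rho|$ is nonincreasing, and
$0\le\lambda\le|\rho|$. Hence $|z(t)|\le\max\{|z(0)|,|\rho(0)|\}$. The term
$\lambda G$ vanishes unless $\rho>1/2$ and $|w|<2R\rho$. Hence
$|w(t)|\le\max\{|w(0)|,2R|\rho(0)|\}$. So (\ref{e-gs}) holds even with zero
gains.

If $\rho(t)<1$ at some time $t\ge0$, then $\nu$ is bounded away from zero
from then on. It follows that $\rho\to0$, that $\lambda$ eventually
vanishes, and that $x\to0$. In this case $\Lambda(|x|)=0$.

{\it Step 2: the remaining trajectories are accepted.} Assume that
$\rho\ge1$ on $[0,\infty)$. Then $\lambda=\rho$ and $q=w/\rho$, so
$\dot q=G(q,u)$. Also, $\rho$ decreases to some $\rho_\infty\ge1$, so
$\int_0^\infty|z|<\infty$. Since $z$ is Lipschitz on $[0,\infty)$, we get
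$z\to0$. Moreover,
\begin{equation}\label{e-z}
\dot z\ge-z+\min\{1,\ K|z(t)|+K|z(t-\theta)|+h\}.
\end{equation}
The right-hand side is nonnegative whenever $z\le1$. A positive value of
$z$ would therefore prevent $z\to0$. Thus $z$ is nonpositive and
nondecreasing on $[0,\infty)$.

Let $\theta=0$. For large $t$ we have $K|z|\le1/2$, and (\ref{e-z}) gives
\[
\frac{d}{dt}\big(e^{Kt}z\big)\ge e^{Kt}\min\{1/2,h\}.
\]
Since $e^{Kt}z\le0$, it follows that
\begin{equation}\label{e-h}
\int_0^\infty e^{Kt}\min\{1,h\}\,dt<\infty.
\end{equation}

Let $\theta=1$. For $t\ge1$ and $s\in[t,t+1]$, monotonicity gives
$|z(s-1)|\ge|z(t)|$. For large $t$, integrating (\ref{e-z}) then gives
\[
0\ge z(t+1)\ge z(t)+2|z(t)|=|z(t)|.
\]
So $z=0$ on some interval $[T,\infty)$. If $T\ge0$, then (\ref{e-z}) shows
that $z=0$ on $[T-1,\infty)$ as well. Repeating this, we get $z=0$ on
$[0,\infty)$, and then $h=0$ almost everywhere.

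In both cases $q$ is accepted and (\ref{e-h}) holds.

{\it Step 3: the $\Lambda$-gain property.} For the trajectories of Step~2
we have $|q|<R$, and so
\[
\rho|q_1|\le|x|\le\rho|q_1|+\eta(\rho R+\rho+|z|).
\]
By (\ref{e-size}),
$\Lambda(|x|)\le\rho_\infty(a+\eta(R+1))\le c\rho_\infty b$. On the other
hand, $\norm v\ge\varlimsup|x|$. Otherwise, since $x$ is Lipschitz,
$|v-x|$ would exceed a positive constant on a set of infinite measure,
contrary to (\ref{e-h}). Hence $\norm v\ge\rho_\infty b$, and
$\Lambda(|x|)\le c\norm v$.

{\it Step 4: the interconnection.} Let $q$ be an exact solution with input
$u$. For each constant $\rho\ge1$, the choice $w=\rho q$, $z\equiv0$
(including the history) gives a trajectory $x$ with $v=x$. Then
$x_1=x_2=x$ solves the interconnection of two copies, and
$\varlimsup|x|\ge\rho b$. Since $u$ is fixed and $\rho$ is arbitrary, the
AG property fails.\done

\subsection{Proof of Theorem \ref{t-2}}

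Theorem~\ref{t-1} gives (d)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is
immediate.

(c)$\Rightarrow$(d). Consider a trajectory $x_i$ with bounded uniformly
continuous $v$, and put $r=\norm u$. Under the shifts, the $\omega$-limit
set of $(x_i,v)$ is nonempty, compact and invariant, and it consists of
$r$-motions. Choose $(\bar x_i,\bar v)$ in a minimal subset. Then
$\norm{\bar v_j}\le\norm{v_j}$. Since $S_{\tau_n}x_i\to\bar x_i$ for some
$\tau_n\to\infty$, we have $W_L(|x_i|)\le\norm{\bar x_i}$ for every $L$.
Proposition~\ref{p-min} now gives (\ref{e-lg}) for $W$.

(b)$\Rightarrow$(c). Suppose that $a=\sup_{y\in M}\Lambda(y)<\norm M$ for
some minimal $M\subset\yc$. Fix $b\in(a,\norm M)$ and $\bar y\in M$. The
function $\bar y$ is Lipschitz and exceeds $(b+\norm M)/2$ with bounded
gaps. So for small $\delta>0$, the integers $n\ge0$ such that $\bar y\ge b$
on $[n\delta,(n+1)\delta]$ form an infinite set with bounded gaps. Let
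$(s_n)$ be its indicator sequence.

Lemma~\ref{l-horse} provides a smooth, compactly supported vector field $G$
and a solution $\bar q$ of $\dot q=G(q)$ with $0\le\bar q_1\le\bar y$.
Moreover, for some $L$, the function $\bar q_1$ takes the value $b$ in
every closed interval of length $L$. Let $C\subset\R^d$ be the
$\omega$-limit set of $\bar q$, and put $E(q)=\operatorname{dist}(q,C)$.
Then (\ref{e-cut}) holds for large $R$. Take $\theta=0$, and let $K\ge2$ be
a Lipschitz constant of $G$.

The set $C$ is nonempty, compact, and invariant under the flow in both time
directions. Gronwall's inequality in backward time therefore gives
\[
E(q(t))\ge e^{-Kt}E(q(0))
\]
for every solution. By (\ref{e-acc}), the accepted solutions are precisely
those in $C$, and these are exact.

Each such solution $q$ is a locally uniform limit of shifts
$S_{\tau_n}\bar q$. Along a subsequence, $S_{\tau_n}\bar y$ converges to
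some $y\in M$. Hence $0\le q_1\le y$, and $\Lambda(q_1)\le a$. Also, $q_1$
takes the value $b$ in every closed interval of length $L$. By
Lemma~\ref{l-con}, (b) fails.\done

\subsection{Proof of Theorem \ref{t-3}}

Assume (\ref{e-R2}), together with (\ref{e-gs}), (\ref{e-sg}) and
(\ref{e-lg}). By Lemma~\ref{l-sg}, each trajectory $x$ of the
interconnection is bounded, and hence uniformly continuous. Apply
(\ref{e-lg}) to $S_{T+\tau}x$ and take the supremum over $\tau\ge0$. With
$b_i=\varlimsup|x_i|$, this gives
\[
b_i\le\max_{j\ne i}\{\gamma_{ij}(\norm{x_j}_{[T-\theta,\infty)}),
\gamma^u(\norm u)\}.
\]
Let $T\to\infty$. Lemma~\ref{l-sg} then yields
$\max_ib_i\le\kappa(\norm u)$, as in \cite{TWJ}.

Conversely, suppose that some $y\in\yc$ satisfies
\[
a:=\sup_{\tau\ge0}\Lambda(S_\tau y)<b:=\varlimsup_{t\to\infty}y(t).
\]
We construct $G$ and $E$ so that the first component of every exact
solution is a shift of $y$. In particular, other limits of these shifts are
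excluded.

Put $Y(s)=s\,y(-\log s)$ for $0<s\le1$, and extend $Y$ by $0$ for $s\le0$
and by $Y(1)$ for $s\ge1$. This function is Lipschitz, because
$Y'(s)=(y-\dot y)(-\log s)$ almost everywhere on $(0,1)$. For $q\in\R^3$
and $\mu\in\R^2$, let
\begin{align*}
E(q,\mu)={}&(|q_1|-\norm y)^++(|q_2|-q_3)^++(q_3-1)^+\\
&+|q_1q_3-Y(q_3)|+\big||\mu_2|-1\big|.
\end{align*}
The first three terms ensure that $E\ge1$ for $|q|\ge R-1$, if $R$ is
large. Let $G(q,\mu)$ be $(\mu_1,\mu_2,-q_3)$ multiplied by a Lipschitz
function of $q$ that equals $1$ for $|q|\le R-1$ and $0$ for $|q|\ge R$.

Along an exact solution we have $q_3(t)=q_3(0)e^{-t}$ and
$|q_2|\le q_3\le1$, while $|\dot q_2|=1$ almost everywhere. If $q_3(0)=0$,
then $q_2\equiv0$, which is impossible. So $q_3(t)=e^{-t-\tau}$ for some
$\tau\ge0$, and the fourth term of $E$ forces $q_1=S_\tau y$. Thus
$\Lambda(q_1)\le a$ and $\varlimsup q_1=b$.

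An exact solution exists. Take $q_1=y$ and $q_3=e^{-t}$. Let $q_2$ be a
sawtooth with slopes $\pm1$ that vanishes at the integers and has height at
most $e^{-n-1}$ on $[n,n+1]$. The input $u=(\dot y,\dot q_2)$ is bounded.
Lemma~\ref{l-con} with $\theta=1$ now gives the counterexample.\done

\subsection{Proof of Corollary \ref{c-table}}

Let $M\subset\yc$ be minimal and let $b<\norm M$. Each $y\in M$ exceeds $b$
on intervals of a fixed length that occur with bounded gaps. Hence $Q_0$,
like $W$, satisfies (\ref{e-R}).

For sampling, take a shift-invariant probability measure on $M$, which
exists by the Krylov--Bogolyubov theorem. The set $U=\{y\in M:y(0)>b\}$ has
positive measure, since finitely many sets $S_\tau^{-1}U$ cover $M$. The
sets $S_{t_n}^{-1}U$ all have this same measure, so some $y$ belongs to
infinitely many of them. Then $\varlimsup y(t_n)\ge b$, and (\ref{e-R})
follows.

Suppose that the gaps $t_{n+1}-t_n$ are at most $D$, and let $y\in\yc$.
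Choose times tending to infinity along which $y$ tends to its upper limit,
and write them as $t_{n_j}+\tau_j$ with $\tau_j\in[0,D]$. Since $y$ is
Lipschitz, any limit point $\tau$ of $(\tau_j)$ satisfies
$\varlimsup_ny(t_n+\tau)=\varlimsup y$. This gives (\ref{e-R2}).

For the negative entries, use triangular pulses of height one and width
one. If the gaps $t_{n+1}-t_n$ are unbounded, place pulses at the midpoints
of a sequence of gaps whose lengths tend to infinity. Then
$y(t_n+\tau)\to0$ for each $\tau$, so (\ref{e-R2}) fails. Pulses at the
times $2^n$ violate (\ref{e-R2}) for $W$ and $Q_0$. Finally, the shifts of
a periodic pulse train form a minimal set, on which $W_L$, $P_p$ and
$Q_\alpha$ ($\alpha>0$) are at most $1/2$ if the period is long. These
three violate (\ref{e-R}).\done

\section{Conclusion}

For regular, globally stable subsystems, the cyclic small-gain theorem
needs asymptotic estimates only on recurrent motions. Among the estimates
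(\ref{e-lg}), the window limit gives the weakest sufficient one, and it
yields ISS. In the full model of \cite{TWJ}, a delay and a nonconvex
dependence on a measurable input can together exclude the recurrent limits
of a trajectory, and no other shift-invariant size can replace the upper
limit. The counterexamples of Lemma~\ref{l-con} are locally Lipschitz but
not smooth. We have not determined whether more sizes become admissible
when only smooth systems are considered.

\section{Appendix A}

\begin{lemma}\label{l-closed}
If a uniformly bounded sequence of $r$-motions $(x^n,v^n)$ of the $i$th
subsystem converges locally uniformly to a uniformly continuous pair
$(x,v)$, then $(x,v)$ is an $r$-motion.
\end{lemma}

{\it Proof.} The $x^n$ have a common Lipschitz constant on $[0,\infty)$,
which passes to $x$. For $p\in\R^{n_i}$, the function
$H_p(\xi,w)=\max_{\mu\in B_r}p\cdot f_i(\xi,w,\mu)$ is continuous and
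bounded on bounded sets. For $0\le s\le t$,
\[
p\cdot\big(x^n(t)-x^n(s)\big)\le\int_s^tH_p(x^n_\tau,v^n_\tau)\,d\tau.
\]
By dominated convergence, the same holds for $(x,v)$. At every point of
differentiability of $x$, we get $p\cdot\dot x(t)\le H_p(x_t,v_t)$ for all
$p$. Hence $\dot x(t)$ lies in the compact convex set
$\operatorname{co}f_i(x_t,v_t,B_r)$.\done

\begin{lemma}\label{l-horse}
Let $b,\delta>0$, and let $\psi\ge0$ be a smooth function with compact
support in $(0,\delta)$ and maximum $b$. There is a smooth, compactly
supported vector field $G$ on some $\R^d$ with the following property. For
every sequence $(s_n)_{n\ge0}$ in $\{0,1\}$, some solution of $\dot q=G(q)$
satisfies
\[
q_1(n\delta+t)=s_n\psi(t),\qquad n\ge0,\ 0\le t\le\delta.
\]
\end{lemma}

{\it Proof.} Smale's horseshoe \cite{Smale} provides a smooth
diffeomorphism $g$ of the sphere $\mathbb S^2$ and disjoint compact sets
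$D_0,D_1\subset\mathbb S^2$ such that, for every $(s_n)$, some point
$\zeta$ has $g^n(\zeta)\in D_{s_n}$ for all $n\ge0$. Let $\varphi$ be a
smooth function equal to $0$ on $D_0$ and to $1$ on $D_1$.

Form a compact manifold from $\mathbb S^2\times[0,\delta]$ by identifying
$(\zeta,\delta)$ with $(g(\zeta),0)$. On it, the function
$\varphi(\zeta)\psi(t)$ is smooth, and it takes the required values along
the orbit of $\partial/\partial t$ through $(\zeta,0)$. Adjoin this
function as a first coordinate to any smooth embedding of the manifold in a
Euclidean space. Then extend the image of $\partial/\partial t$ to a
smooth, compactly supported vector field.\done

\end{document}
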